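# Constant inertia for variational inclusions on Hadamard manifolds: convergence, divergence and a rank dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hilbert space, the inertial proximal algorithm converges for every constant inertial parameter $\theta<1/3$. We study this statement on finite-dimensional Hadamard manifolds, for monotone vector fields that have a zero and everywhere defined resolvents. With the usual extrapolation along geodesics, it remains true in real hyperbolic space, with the same sharp threshold. Under pinched negative curvature it holds with an explicit smaller threshold. On the manifold of $2\times2$ positive definite matrices it fails for every $\theta\in(0,1)$: some smooth, strongly monotone field has an orbit that escapes exponentially fast. Consequently, a symmetric Hadamard manifold tolerates a positive constant inertia if and only if it is flat or has rank one. We also show that parallel transport of the momentum, inside an implicit step, restores the range $\theta<1/3$ on every Hadamard manifold, provided that the solution set is bounded or a vanishing anchor is added.

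## 1. Introduction

Many problems of optimization and equilibrium theory take the form of a variational inclusion: find $x^*$ such that
$$0\in(\Psi+\varphi)(x^*),\tag{1.1}$$
where $\Psi$ is single-valued and monotone and $\varphi$ is maximal monotone. For $\Psi=0$ in a Hilbert space, Alvarez and Attouch [2] introduced the inertial proximal algorithm
$$y_k=x_k+\theta_k(x_k-x_{k-1}),\qquad x_{k+1}=(I+\lambda_k\varphi)^{-1}y_k .$$
They proved weak convergence to a solution, if one exists, when $\inf\lambda_k>0$ and $\theta_k$ is nondecreasing with $0\le\theta_k\le\theta<1/3$. Moudafi and Oliny [13] added a forward step for inverse strongly monotone $\Psi$.

On a Hadamard manifold $\mathbb M$, the customary counterpart prolongs the geodesic through the last two iterates:
$$y_k=\exp_{x_k}\!\big(-\theta_k\exp_{x_k}^{-1}x_{k-1}\big),\qquad x_{k+1}=J^\varphi_{\lambda_k}(y_k).\tag{1.2}$$
Such extrapolation appears in the inertial Mann method of [9] and, for strongly quasiconvex equilibrium problems, in the recent work of Després and Pischke [7]. Our starting point is the inertial forward-backward-forward method of [1]. That method requires $\theta_kd(x_k,x_{k-1})\le\epsilon_k$ for a prescribed null sequence $\epsilon_k$, so inertia enters its analysis as a vanishing error. Following Khammahawong et al. [10], its backward step finds $w$ with
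$$0\in\Gamma_{w,v}\Psi(v)+\varphi(w)-\lambda^{-1}\exp_w^{-1}v,\tag{1.3}$$
where $\Gamma$ denotes parallel transport.

Motivated by [1], we ask whether such a safeguard is really needed. Does the theorem of Alvarez and Attouch hold on Hadamard manifolds? We know of no earlier answer. Negative curvature is known to obstruct accelerated *rates* in convex minimization [6], but that does not decide convergence. For solvable inclusions with everywhere defined resolvents, we prove the following.

1. If the sectional curvature lies in $[-\kappa^2,-1]$, then (1.2) converges for constant inertia $\theta\in[0,1)$ with $\kappa\theta(1+\theta)<(1-\theta)^2$ (Theorem 3.1). In real hyperbolic space this reads $\theta<1/3$, and the number $1/3$ cannot be increased.
2. On $\mathbb H^2\times\mathbb R$, every constant $\theta\in(0,1)$ produces divergence for some smooth, strongly monotone field and some starting pair (Theorem 4.1). This yields a complete classification of symmetric Hadamard manifolds (Corollary 4.1). The manifolds of positive definite matrices of size at least two are all on the divergent side.
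3. If the momentum is put into the transported term of (1.3), the range $\theta<1/3$ is recovered on every Hadamard manifold. The residual decays at a polynomial rate independent of curvature and dimension. The iterates converge if the solution set is bounded, and inertia improves the linear rate for strongly monotone fields with small modulus (Theorem 3.2). With an anchor, they converge for any solution set, with residual $O(1/k)$ (Theorem 3.3). The residual bound and the anchored result also allow an inverse strongly monotone $\Psi$, under a joint restriction on $\theta$ and the step size.

Our Lyapunov functions are modelled on that of [2]. In the third part we avoid curvature terms by comparing only consecutive iterates. Cai et al. [5] used this device for Riemannian gradient descent without inertia.

## 2. Preliminaries

Throughout, $\mathbb M$ is a finite-dimensional Hadamard manifold and $\log_x=\exp_x^{-1}$. The map $\Gamma_{y,x}$ is parallel transport from $x$ to $y$ along the geodesic. We use the standard comparison theorems [4, 14], in particular
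$$d^2(x,y)+d^2(x,z)-2\langle\log_xy,\log_xz\rangle\le d^2(y,z).\tag{2.1}$$

**Definition 2.1.** A multivalued vector field $\varphi$ is *$\mu$-monotone*, for $\mu\ge0$, if
$$\langle\xi,\log_xy\rangle+\langle\xi',\log_yx\rangle\le-\mu\,d^2(x,y)\qquad(\xi\in\varphi(x),\ \xi'\in\varphi(y)).$$
It is *monotone* if this holds with $\mu=0$, and *strongly monotone* if it holds with some $\mu>0$. A monotone field is *m-monotone* if for all $y\in\mathbb M$ and $\lambda>0$ there is a point $x=J^\varphi_\lambda(y)$ with $\log_xy\in\lambda\varphi(x)$.

**Definition 2.2.** A single-valued field $\Psi$ on $\mathbb M$ is *$\alpha$-inverse strongly monotone*, for $\alpha>0$, if
$$\langle\Psi(y)-\Gamma_{y,x}\Psi(x),-\log_yx\rangle\ge\alpha\|\Psi(y)-\Gamma_{y,x}\Psi(x)\|^2\qquad(x,y\in\mathbb M).$$
Such a field is monotone and $1/\alpha$-Lipschitz.

We recall some facts from [3, 11, 12].

- The resolvent $J^\varphi_\lambda$ of an m-monotone field is single-valued and nonexpansive, and its fixed points are the zeros of $\varphi$.
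- Continuous monotone fields on $\mathbb M$ are m-monotone. So are maximal monotone fields with full domain, and subdifferentials of proper lower semicontinuous convex functions.
- A continuous strongly monotone field on $\mathbb M$ has exactly one zero.
- For each $o\in\mathbb M$, the field $x\mapsto-\log_xo$ is 1-monotone.

An m-monotone field has a closed graph, because $\xi\in\varphi(x)$ is equivalent to $x=J^\varphi_1(\exp_x\xi)$. Multiplying the metric by a constant changes neither monotonicity nor the iteration (1.2).

**Lemma 2.1.** *Let $\varphi$ be m-monotone, $W$ a bounded continuous vector field, $v,o\in\mathbb M$, $\lambda>0$ and $\delta\ge0$. Then some $w$ satisfies $\log_wv+\delta\log_wo-W(w)\in\lambda\varphi(w)$.*

*Proof.* For $t\in[0,1]$ put
$$H_t(w)=J^\varphi_\lambda\big(\exp_w(\log_wv+t\delta\log_wo-tW(w))\big).$$
This homotopy is continuous, and $H_0$ is the constant $w_0=J^\varphi_\lambda(v)$. The field $B_t(x)=\lambda\varphi(x)-\log_xv-t\delta\log_xo$ is 1-monotone, and $-t\delta\log_{w_0}o\in B_t(w_0)$. A fixed point $w$ of $H_t$ satisfies $-tW(w)\in B_t(w)$, so $d(w,w_0)\le\sup\|W\|+\delta d(w_0,o)$. Since $\mathbb M$ is diffeomorphic to a Euclidean space, homotopy invariance of the Brouwer degree gives a fixed point of $H_1$. ∎

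**Lemma 2.2** [16]. *Let $s_k\ge0$ satisfy $s_k\le(1-\gamma_k)s_{k-1}+\gamma_k\sigma_k+\tau_k$. Suppose that $\gamma_k\in[0,1]$, $\sum\gamma_k=\infty$, $\limsup\sigma_k\le0$ and $\sum|\tau_k|<\infty$. Then $s_k\to0$.*

## 3. Main results

### 3.1. Geodesic inertia under pinched curvature

Put $\Phi(t)=\ln\cosh t$. The next lemma replaces the Euclidean identity for the squared distance to an extrapolated point.

**Lemma 3.1.** *Suppose that the sectional curvature is at least $-\kappa^2$, where $\kappa\ge1$. Fix $x^*\in\mathbb M$ and let $\psi=\Phi(d(\cdot,x^*))$. If $0\le\vartheta\le\theta<1$ and $y=\exp_x(-\vartheta\log_xx')$, then*
$$\psi(y)\le(1+\vartheta)\psi(x)-\vartheta\psi(x')+\sigma\,\Phi\big((1-\theta)d(x,x')\big),$$
*where*
$$\sigma=\max\Big\{\frac{2\theta}{1-\theta},\ \frac{\kappa\theta(1+\theta)}{(1-\theta)^2}\Big\}.$$

*Proof.* Let $\ell=d(x,x')$, which we may assume positive. Restrict $\psi$ and $d=d(\cdot,x^*)$ to the unit-speed geodesic that passes through $x',x,y$ at times $-\ell,0,\vartheta\ell$. Then $\psi$ is smooth and $\psi'=d'\tanh d\in(-1,1)$. Hessian comparison gives
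$$d''\le\kappa\coth(\kappa d)(1-d'^2)\le\kappa\coth(d)(1-d'^2).$$
Therefore
$$\psi''\le d'^2(1-\tanh^2d)+\kappa(1-d'^2)\le\kappa(1-\psi'^2).$$
By continuity, $\psi''\le\kappa(1-\psi'^2)$ also holds where $d=0$. Thus $(\operatorname{artanh}\psi')'\le\kappa$. Since $\tanh(A+B)-\tanh A\le2\tanh(B/2)$ for $B\ge0$, we obtain
$$\psi(y)-(1+\vartheta)\psi(x)+\vartheta\psi(x')=\vartheta\int_0^\ell\big[\psi'(\vartheta t)-\psi'(-t)\big]\,dt\le2\theta\int_0^\ell\tanh\frac{\kappa(1+\theta)t}{2}\,dt .$$
Now apply $\tanh(qr)\le\max\{1,q\}\tanh r$ with $r=(1-\theta)t$ and $q=\frac{\kappa(1+\theta)}{2(1-\theta)}$, and integrate. ∎

**Theorem 3.1.** *Let the sectional curvature of $\mathbb M$ lie in $[-\kappa^2,-1]$, and let $\varphi$ be m-monotone with a zero. Suppose that $\inf\lambda_k>0$, that $\theta_k$ is nondecreasing with $0\le\theta_k\le\theta<1$, and that*
$$\kappa\theta(1+\theta)<(1-\theta)^2.\tag{3.1}$$
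*Then every sequence generated by (1.2) converges to a zero of $\varphi$. For $\kappa=1$, condition (3.1) is $\theta<1/3$.*

*Proof.* Condition (3.1) implies $\theta<1/3$, so $\sigma<1$ in Lemma 3.1. Fix a zero $x^*$ and write
$$\psi_k=\psi(x_k),\quad \ell_k=d(x_k,x_{k-1}),\quad r_k=d(y_k,x_{k+1}),\quad P_k=\Phi((1-\theta)\ell_k).$$
Monotonicity gives $\langle\log_{x_{k+1}}y_k,\log_{x_{k+1}}x^*\rangle\le0$. As the curvature is at most $-1$, comparison with the hyperbolic law of cosines yields
$$\psi_{k+1}+\Phi(r_k)\le\psi(y_k).$$
Next, $\ell_{k+1}\le\theta\ell_k+r_k$. Since $\Phi$ is convex and increasing on $[0,\infty)$,
$$P_{k+1}\le\theta P_k+(1-\theta)\Phi(r_k).$$
Set $V_k=\psi_k-\theta_k\psi_{k-1}+P_k/(1-\theta)$. The last two inequalities, $\theta_{k+1}\ge\theta_k$ and Lemma 3.1 give
$$V_{k+1}\le\psi(y_k)-\theta_k\psi_k+\frac{\theta}{1-\theta}P_k\le V_k-(1-\sigma)P_k .$$
In particular,
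$$\psi_k\le\theta\psi_{k-1}+\max\{V_n,0\}\qquad(k\ge n).\tag{3.2}$$
Hence $\{x_k\}$ is bounded, $V_k$ is bounded below, and $\sum P_k<\infty$. It follows that $\ell_k\to0$ and $r_k\le\ell_{k+1}+\theta\ell_k\to0$. Since the graph of $\varphi$ is closed, every cluster point is a zero.

Now take $x^*$ to be a cluster point. Then $V_n\to0$ along a subsequence, and (3.2) gives $\limsup\psi_k=0$. ∎

We turn to a form of inertia that needs no curvature bound.

### 3.2. Assumption

- **(A1)** $\varphi$ is m-monotone and $\Psi$ is $\alpha$-inverse strongly monotone.
- **(A2)** $\Omega=(\Psi+\varphi)^{-1}(0)$ is nonempty.
- **(A3)** $\theta\ge0$, $\lambda>0$ and $3\theta+\lambda/(2\alpha)<1$.

If $\Psi=0$, then $\alpha$ is arbitrary and (A3) reduces to $0\le\theta<1/3$, $\lambda>0$.

### 3.3. Algorithm

**Forward-backward splitting with transported inertia.**

**Initialization.** Choose $x_0,x_1,o\in\mathbb M$ and a nonincreasing sequence $\delta_k\ge0$.

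**Iterative step.** For $k\ge1$, take any $x_{k+1}$ such that
$$0\in\Gamma_{x_{k+1},x_k}\big(\lambda\Psi(x_k)+\theta\log_{x_k}x_{k-1}\big)+\lambda\varphi(x_{k+1})-\log_{x_{k+1}}x_k-\delta_k\log_{x_{k+1}}o .\tag{3.3}$$

**Remark 3.1.** Such a point exists by Lemma 2.1. For $\delta_k=0$ the step has the form (1.3), and in flat space it is the step of [2, 13]. On a curved manifold it is in general not a plain resolvent evaluation. It is explicit when $\varphi=0$ and $\delta_k=0$.

We identify all the spaces $T_{x_k}\mathbb M$ by parallel transport along the broken geodesic $x_0x_1x_2\cdots$. Let $\xi_{k+1}\in\varphi(x_{k+1})$ be the vector selected in (3.3), and put
$$v_k=-\log_{x_k}x_{k-1}=\log_{x_{k-1}}x_k,\qquad\Delta_k=v_k-v_{k-1},\qquad g_k=-\log_{x_k}o,$$
$$w_k=\lambda\big(\Psi(x_k)-\Psi(x_{k-1})\big),\qquad\eta_k=w_k-\theta\Delta_k,\qquad F_k=\Psi(x_k)+\xi_k .$$
Thus $F_k\in(\Psi+\varphi)(x_k)$ is the residual. In this notation (3.3) reads
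$$v_{k+1}-\theta v_k+\lambda\Psi(x_k)+\lambda\xi_{k+1}+\delta_kg_{k+1}=0,\tag{3.4}$$
and so, for $k\ge2$,
$$\lambda F_k=-(1-\theta)v_k+\eta_k-\delta_{k-1}g_k.\tag{3.5}$$

**Lemma 3.2.** *Assume (A1)–(A3). There are a constant $c>0$, depending only on $\theta$ and $\lambda/\alpha$, and numbers $E_k$ such that, for $k\ge2$,*
$$\tfrac14\|v_k\|^2\le E_k\le\|v_k\|^2+\|\Delta_k\|^2,\tag{3.6}$$
$$E_{k+1}+c\big(\|\Delta_{k+1}\|^2+\|\eta_{k+1}\|^2\big)+2\delta_k\|v_{k+1}\|^2\le E_k+2(\delta_{k-1}-\delta_k)\|g_k\|\|v_{k+1}\|.\tag{3.7}$$
*Moreover, for $x^*\in\Omega$ and $D_k=d(x_k,x^*)$,*
$$D_k^2+\|v_k\|^2+\frac{\delta_{k-1}}{1-\theta}\big(D_k^2+d^2(x_k,o)-d^2(o,x^*)\big)\le D_{k-1}^2+3\|\eta_k\|D_k.\tag{3.8}$$

*Proof.* We have
$$2\langle\Delta_{k+1},v_{k+1}\rangle=\|v_{k+1}\|^2-\|v_k\|^2+\|\Delta_{k+1}\|^2,$$
$$2\langle\Delta_k,v_{k+1}\rangle\le\|v_k\|^2-\|v_{k-1}\|^2+2\|\Delta_k\|^2+\|\Delta_{k+1}\|^2 .$$
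Consequently
$$\begin{aligned}&\|v_{k+1}\|^2-(1+\theta)\|v_k\|^2+\theta\|v_{k-1}\|^2+(1-\theta)\|\Delta_{k+1}\|^2-2\theta\|\Delta_k\|^2\\&\qquad\le2\langle\Delta_{k+1}-\theta\Delta_k,v_{k+1}\rangle.\end{aligned}\tag{3.9}$$
Subtracting two consecutive instances of (3.4) gives
$$\Delta_{k+1}-\theta\Delta_k=-w_k-\lambda(\xi_{k+1}-\xi_k)-\delta_k(g_{k+1}-g_k)+(\delta_{k-1}-\delta_k)g_k.\tag{3.10}$$
For consecutive iterates our identification is transport along the joining geodesic. The monotonicity hypotheses therefore say exactly that
$$\langle\xi_{k+1}-\xi_k,v_{k+1}\rangle\ge0,\qquad\langle g_{k+1}-g_k,v_{k+1}\rangle\ge\|v_{k+1}\|^2,\qquad\langle w_k,v_k\rangle\ge\frac\alpha\lambda\|w_k\|^2 .$$
Choose $\tau$ with $\lambda/(2\alpha)<\tau<1-3\theta$, and put $\epsilon=\min\{2\alpha/\lambda-1/\tau,\ \alpha^2/(12\lambda^2)\}>0$. Young's inequality gives
$$2\langle w_k,v_{k+1}\rangle\ge\epsilon\|w_k\|^2-\tau\|\Delta_{k+1}\|^2.$$
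Define
$$E_k=\|v_k\|^2-\theta\|v_{k-1}\|^2+2\theta\|\Delta_k\|^2-\epsilon\|w_k\|^2 .$$
Then (3.6) follows from $\|v_{k-1}\|^2\le2\|v_k\|^2+2\|\Delta_k\|^2$ and $\|w_k\|\le(\lambda/\alpha)\|v_k\|$.

Inserting (3.10) into (3.9) gives (3.7) with its second term replaced by $(1-3\theta-\tau)\|\Delta_{k+1}\|^2+\epsilon\|w_{k+1}\|^2$. This dominates the stated term when $c$ is small.

Finally, $\langle F_k,\log_{x_k}x^*\rangle\le0$ by monotonicity. Substituting (3.5), applying (2.1) twice and using $2/(1-\theta)\le3$ gives (3.8). ∎

**Theorem 3.2.** *Assume (A1)–(A3) on an arbitrary Hadamard manifold, and run Algorithm 3.3 with $\delta_k=0$.*

1. *There are $C,\gamma>0$, depending only on $\theta$ and $\lambda/\alpha$, such that for $x^*\in\Omega$ and $k\ge3$,*
$$\lambda\|F_k\|\le Ck^{-\gamma}\max_{0\le i\le2}d(x_i,x^*).$$
2. *Let $\Psi=0$. If $\Omega$ is bounded, or if $\{x_k\}$ has a bounded subsequence, then $\{x_k\}$ converges to a point of $\Omega$.*
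3. *Let $\Psi=0$ and let $\varphi$ be $\mu$-monotone, where $\lambda\mu>0$ is sufficiently small in terms of $\theta$. Then $d(x_k,x^*)=O(q^k)$, where $q$ depends only on $\theta$ and $\lambda\mu$, and*
$$q=1-\frac{\lambda\mu}{1-\theta}+O(\lambda^2\mu^2).$$

Without inertia, the worst-case factor in part 3 is $1/(1+\lambda\mu)$, attained by $\varphi(x)=-\mu\log_xx^*$.

*Proof.* (1) By (3.7), $E_k$ is nonincreasing. For $n\ge2$ and $N\ge1$, put $S=\sum_{j=n+1}^{n+N}\|\eta_j\|$. Then (3.7) gives
$$S^2\le N(E_n-E_{n+N})/c.$$
By (3.8), $D_j\le D_{j-1}+3\|\eta_j\|$, so $D_j\le D_n+3S$ on this block of indices. Summing (3.8) over the block gives
$$\sum_{j=n+1}^{n+N}\|v_j\|^2\le D_n^2+3S(D_n+3S)\le2D_n^2+18S^2 .$$
With (3.6), (3.7) and $C_1=19/c$, we obtain
$$NE_{n+N}\le2D_n^2+C_1N(E_n-E_{n+N}).$$

Suppose that $E_n\le\bar E$ and $D_n\le\bar D$, where $0<\bar E\le\bar D^2$. Take $N=\lceil4\bar D^2/\bar E\rceil\le5\bar D^2/\bar E$. Then
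$$E_{n+N}\le\beta\bar E,\qquad D_{n+N}\le K\bar D,\qquad\text{where }\ \beta=\frac{C_1+1/2}{C_1+1},\quad K=1+3\sqrt{5/c}.$$
Start at $n=2$ with $\bar E=\bar D^2=R^2$, for any $R>0$ with $R^2\ge\max\{E_2,D_2^2\}$, and repeat. After at most $5\sum_{j<i}(K^2/\beta)^j$ steps, the energy is at most $\beta^iR^2$. Hence $E_k=O(R^2k^{-2\gamma})$ with $2\gamma=\ln(1/\beta)/\ln(K^2/\beta)$.

By (3.5)–(3.7), $\lambda\|F_k\|\le(2+c^{-1/2})\sqrt{E_{k-1}}$. Also $E_2\le20\max_{i\le2}D_i^2$ by (3.6). This proves (1).

(2) First suppose that $\Omega$ is bounded. Fix $x^*\in\Omega$ and $r$ such that $\Omega$ lies in the open ball $B(x^*,r)$. Assume that $D_k\to\infty$ along a subsequence. Let $T=J_1^\varphi$, and let $z_k$ be the point of the segment $[x^*,x_k]$ at distance $r$ from $x^*$. Since $x_k=T(\exp_{x_k}F_k)$,
$$d(Tz_k,x^*)\le r,\qquad d(Tz_k,x_k)\le D_k-r+\|F_k\|.$$
The CAT(0) inequality with $t=r/D_k$ gives
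$$d^2(Tz_k,z_k)\le(1-t)r^2+t(D_k-r+\|F_k\|)^2-t(1-t)D_k^2\le2r\|F_k\|+\|F_k\|^2 .$$
By (1), a cluster point of $\{z_k\}$ is a zero at distance $r$ from $x^*$, which is a contradiction.

Under either hypothesis, then, $\{x_k\}$ has a cluster point. Rename it $x^*$. It lies in $\Omega$ by (1). Choose $\zeta>1$ with $2\theta\zeta\le1-\theta$, and a ball $B$ about $x^*$ on which the Hessian of $\frac12d^2(\cdot,x^*)$ has norm at most $\zeta$. Put $n_k=-\log_{x_k}x^*$ and $\pi_k=\langle v_k,n_k\rangle$.

If $x_{k-1},x_k\in B$, then $\|n_k-n_{k-1}\|\le\zeta\|v_k\|$. Since $\langle\theta v_{k-1}-v_k,n_k\rangle=\lambda\langle F_k,n_k\rangle\ge0$, it follows that
$$2\pi_k\le2\theta\pi_{k-1}+\theta\zeta\big(\|v_{k-1}\|^2+\|v_k\|^2\big).$$
Also $D_k^2\le D_{k-1}^2+2\pi_k-\|v_k\|^2$ by (2.1). Therefore
$$U_k=(1-\theta)D_k^2+2\theta\pi_k+\theta\zeta\|v_k\|^2$$
does not increase while the iterates stay in $B$.

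By the proof of (1), $v_k\to0$, so $U_k=(1-\theta)D_k^2+o(1)$ for iterates in $B$. Start at a late index $n$ for which $D_n$ is small. By induction, all later iterates lie in $B$ and satisfy $(1-\theta)D_k^2\le U_n+o(1)$, because the steps are too short to leave $B$ from such points. As $U_n$ can be made arbitrarily small, $x_k\to x^*$.

(3) Here the right side of (3.9) is at most $-2\lambda\mu\|v_{k+1}\|^2$. For small $\lambda\mu$, the polynomial $(1+2\lambda\mu)t^2-(1+\theta)t+\theta$ has roots $0\le t_-<t_+$, with
$$t_+=1-\frac{2\lambda\mu}{1-\theta}+O(\lambda^2\mu^2)\ \ge\ \frac{2\theta}{1-\theta}.$$
By (3.9), the quantity
$$W_k=(1+2\lambda\mu)\big(\|v_k\|^2-t_-\|v_{k-1}\|^2\big)+(1-\theta)\|\Delta_k\|^2$$
satisfies $W_{k+1}\le t_+W_k$. Thus $\|v_k\|^2\le t_-\|v_{k-1}\|^2+O(t_+^k)$, and so $\|v_k\|^2=O(t_+^k)$. Since $\lambda\mu D_k\le\lambda\|F_k\|=\|v_k-\theta v_{k-1}\|$, we may take $q=\sqrt{t_+}$. ∎

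An anchor, which plays the role of the viscosity term in [1], removes the restrictions in part 2.

**Theorem 3.3.** *Assume (A1)–(A3) on an arbitrary Hadamard manifold, and run Algorithm 3.3 with $\delta_k=3/k$. Then $\|F_k\|=O(1/k)$, and $\{x_k\}$ converges to the point of $\Omega$ nearest to $o$.*

*Proof.* The set $\Omega$ is closed, so it has a point $x^*$ nearest to $o$. Put $R=d(o,x^*)$, fix an integer $k_0\ge\max\{5,3/c\}$, and let
$$M_k=\max\big\{R,\ k_0\sqrt{E_{k_0}},\ D_1,\dots,D_k\big\}.$$
Then $\|g_k\|\le2M_k$. By Young's inequality, the last term of (3.7) is at most $\delta_k\|v_{k+1}\|^2+48M_k^2/k^3$. Using (3.6) and $\delta_k\le c$, we get
$$(1+3/k)E_{k+1}+c\|\eta_{k+1}\|^2\le E_k+48M_k^2/k^3\qquad(k\ge k_0).\tag{3.11}$$
Since $(1+\frac1{2k})(1+\frac1k)^2\le1+\frac3k$ for $k\ge5$, induction gives $E_k\le96M_k^2/k^2$ for $k\ge k_0$. Summing (3.11) and applying the Cauchy–Schwarz inequality yields
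$$\sum_{j=k+1}^{2k}\|\eta_j\|\le CM_{2k}/\sqrt k .\tag{3.12}$$

If $D_k\ge R$, then (3.8) gives $D_k\le D_{k-1}+3\|\eta_k\|$. So in all cases $M_k\le M_{k-1}+3\|\eta_k\|$, and hence
$$M_{2k}\le M_k+3CM_{2k}/\sqrt k.$$
Applying this along the powers of two shows that $M_k$ is bounded. By (3.11) and (3.12), $\|v_k\|+\|\eta_k\|=O(1/k)$ and $\sum\|\eta_k\|<\infty$. Now (3.5) gives $\|F_k\|=O(1/k)$.

All cluster points therefore lie in $\Omega$, so $\limsup\,(R^2-d^2(x_k,o))\le0$. With $\delta_k'=\delta_{k-1}/(1-\theta)$, inequality (3.8) gives
$$(1+\delta_k')D_k^2\le D_{k-1}^2+\delta_k'\big(R^2-d^2(x_k,o)\big)+3\|\eta_k\|\sup_jD_j .$$
Lemma 2.2 yields $D_k\to0$. In particular, the nearest point is unique. ∎

## 4. An example of divergence

We return to (1.2), now on $\mathbb M=\mathbb H^2\times\mathbb R$. Up to scale, this is the manifold of $2\times2$ positive definite matrices with the affine-invariant metric. In Fermi coordinates the metric is
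$$\cosh^2u\,dz^2+du^2+ds^2,\qquad(z,u,s)\in\mathbb R^3.$$
Let $o$ be the origin. The plane $\Pi=\{u=0\}$ is flat and totally geodesic.

The mechanism is as follows. An exponentially small displacement off $\Pi$ makes the prolonged geodesic veer away from $\Pi$. Seen from the next iterate, this cancels the inertia in the $z$-direction and leaves it intact in the $s$-direction. Switching the effect on during part of each turn pumps energy into a slow rotation, as in parametric resonance.

**Lemma 4.1.** *For $\omega,\mu>0$, the smooth field*
$$\varphi_0(x)=\omega(s\nabla z-z\nabla s)+\omega\sqrt{1+s^2}\;\nabla\ln\cosh u+\frac{\omega^2}{\mu}u\nabla u-\mu\log_xo$$
*is $\frac34\mu$-monotone. On $\Pi$ it equals $G^1\partial_z+G^2\partial_s$, where*
$$G(z,s)=(\omega s+\mu z,\ -\omega z+\mu s).$$

*Proof.* The functions $\ln\cosh u\pm z$ are Busemann functions of $\mathbb H^2$, so they are convex. Hence
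$$s\operatorname{Hess}z+\sqrt{1+s^2}\operatorname{Hess}\ln\cosh u\ge0.$$
Also $u\operatorname{Hess}u=u\sinh u\cosh u\,dz^2\ge0$. For a tangent vector $\xi$ it follows that
$$\langle\nabla_\xi\varphi_0,\xi\rangle\ge-\omega|du(\xi)||ds(\xi)|+\frac{\omega^2}\mu du(\xi)^2+\mu\|\xi\|^2\ge\tfrac34\mu\|\xi\|^2 .$$
Integration along geodesics proves the first claim. The second is immediate. ∎

In the next two lemmas, $0<\theta\le1/3$, $m=1/(1-\theta)$ and $\mu=\omega^2$. We define a planar sequence $p_k=(z_k,s_k)$, with polar coordinates $(r_k,\phi_k)$ and increments $(a_k,b_k)=p_k-p_{k-1}$.

Call $k$ *marked* if $\phi_k\in[\pi/6,\pi/3]$ modulo $2\pi$. Put $\vartheta_k=0$ for marked $k$, and $\vartheta_k=\theta$ otherwise. For $\Lambda>0$, start from $p_0=(\Lambda,-\omega m\Lambda)$ and $p_1=(\Lambda,0)$, and let
$$a_{k+1}=\vartheta_ka_k-G^1(p_{k+1}),\qquad b_{k+1}=\theta b_k-G^2(p_{k+1}).\tag{4.1}$$
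This determines $p_{k+1}$, since $I+G$ is invertible.

**Lemma 4.2.** *If $\omega$ is small enough in terms of $\theta$, then there is $c>0$, independent of $\Lambda$, with the following properties.*

1. *$r_k\ge c\Lambda e^{ck}$ for $k\ge1$, and $|p_j-p_k|\ge c\Lambda$ for distinct $j,k\ge1$.*
2. *If one of $k-1,k,k+1$ is marked, then $a_k,a_{k+1}<0$ and*
$$\omega r_k/4\le|a_k|\le2\omega r_k,\qquad |a_k|/2\le|a_{k+1}|\le2|a_k|.$$

*Proof.* Put $m_1=m$ and $m_{k+1}=1+\vartheta_km_k$, so that $1\le m_k\le m\le3/2$. We claim that
$$e_k:=(a_k+\omega m_ks_k,\ b_k-\omega mz_k)\quad\text{satisfies}\quad|e_k|\le4\omega^2r_k.\tag{4.2}$$
We have $e_1=0$. If (4.2) holds at $k$, then (4.1) gives
$$|p_{k+1}-p_k|\le(\tfrac12+\tfrac43\omega)\omega r_k+(1+\omega)\omega r_{k+1}.$$
For small $\omega$ this implies $|p_{k+1}-p_k|\le2\omega r_{k+1}$, and hence $r_k\le(1+2\omega)r_{k+1}$. Since $m=1+\theta m$, (4.1) also gives
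$$e_{k+1}=\big(\vartheta_k(e_k^1+\omega m_kb_{k+1}),\ \theta(e_k^2-\omega ma_{k+1})\big)-\omega^2p_{k+1}.$$
Thus $|e_{k+1}|\le(\frac43(1+2\omega)+2)\omega^2r_{k+1}\le4\omega^2r_{k+1}$, which proves (4.2).

Choose the angles $\phi_k$ without jumps of $2\pi$. In polar coordinates, (4.2) gives, with absolute implied constants,
$$\phi_k-\phi_{k-1}=\omega(m_k\sin^2\phi_k+m\cos^2\phi_k)+O(\omega^2)\in[\omega/2,2\omega],$$
$$\ln(r_k/r_{k-1})=\omega(m-m_k)\sin\phi_k\cos\phi_k+O(\omega^2).$$
If $k-1$ is marked, then $m-m_k=m-1\ge\theta$, so $\ln(r_k/r_{k-1})\ge\theta\omega/3$. Otherwise $m-m_k=\theta(m-m_{k-1})$.

When $\sin\phi_k\cos\phi_k<0$, either no marked index has occurred, or at least $\pi/(12\omega)$ steps have passed since the last one. In both cases $m-m_k=O(\omega)$. Hence every increment of $\ln r_k$ is at least $-O(\omega^2)$.

For $1\le j<k$, let $N=\lfloor(\phi_k-\phi_j+\omega)/2\pi\rfloor$. The range $[j,k)$ contains $O((N+1)/\omega)$ indices, and at least $N/(5\omega)$ of them are marked. Therefore
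$$\ln(r_k/r_j)\ge\theta N/15-O(\omega(N+1)).$$
For small $\omega$ this proves the exponential growth. If $N\ge1$, it also gives $r_k\ge e^{\theta/30}r_j$. If $N=0$, the two angles differ by at least $\omega/2$ modulo $2\pi$. In both cases the points are separated as stated in (1).

In the situation of (2), $s_k\ge r_k/3$. Then (4.2) gives $a_k=-\omega m_ks_k(1+O(\omega))$ and $a_{k+1}/a_k=m_{k+1}/m_k+O(\omega)$. These imply the assertions. ∎

Fix such an $\omega$. Lift the planar sequence to $x_k=(z_k,u_k,s_k)\in\mathbb M$ by setting
$$\sinh u_k=e^{-\theta|a_k|/2}\ \text{ if $k$ is marked},\qquad u_k=0\ \text{ otherwise}.$$
Let $y_k=\exp_{x_k}(-\theta\log_{x_k}x_{k-1})$.

**Lemma 4.3.** *The vectors $\varepsilon_{k+1}=\log_{x_{k+1}}y_k-\varphi_0(x_{k+1})$ tend to zero as $\Lambda\to\infty$, uniformly in $k\ge1$.*

*Proof.* Call a quantity *negligible* if, for large $\Lambda$, it is $O(e^{-c'r_k})$ with $c'>0$ and constants independent of $k$ and $\Lambda$. Multiplication by $r_k$ preserves this property. Write $f\simeq g$ if $f/g-1$ is negligible.

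By Lemma 4.2, the numbers $u_{k-1},u_k,u_{k+1}$ are negligible. For $|u|\le1$ we have $\|\varphi_0\|+\|\nabla\varphi_0\|=O(1+|z|+|s|)$. Thus, by Lemma 4.1 and (4.1), $\varphi_0(x_{k+1})$ differs negligibly from
$$(\vartheta_ka_k-a_{k+1})\,\partial_z+(\theta b_k-b_{k+1})\,\partial_s.\tag{4.3}$$
We show that the same is true of $\log_{x_{k+1}}y_k$. Its $\mathbb R$-component agrees exactly with (4.3). So does its $\mathbb H^2$-component if none of $k-1,k,k+1$ is marked.

In the remaining case, apply the isometry $z\mapsto z_k-z$. The three iterates then have $z$-coordinates $-a,0,a'$, where $a=|a_k|$ and $a'=|a_{k+1}|$. Both numbers are comparable to $r_k$, and
$$a'\ge a/2,\qquad a'-\theta a\ge a/6 .\tag{4.4}$$
Use the hyperboloid coordinates
$$X=(X^+,X^-,X^0)=(e^z\cosh u,\ e^{-z}\cosh u,\ \sinh u).$$
They satisfy $X^+X^-=1+(X^0)^2$ and
$$\cosh d(X,Y)=\tfrac12(X^+Y^-+X^-Y^+)-X^0Y^0.$$

Let $X_j$ and $Y$ be the $\mathbb H^2$-components of $x_j$ and $y_k$. The distance $\ell=d(X_{k-1},X_k)$ differs negligibly from $a$, and
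$$Y=\frac{\sinh((1+\theta)\ell)}{\sinh\ell}X_k-\frac{\sinh(\theta\ell)}{\sinh\ell}X_{k-1}.$$
The two coefficients are $\simeq e^{\theta a}$ and $\simeq e^{-(1-\theta)a}$. Hence $Y^+\simeq e^{\theta a}$. Moreover $Y^0\simeq e^{\theta a/2}$ if $k$ is marked, and $Y^0$ is negligible otherwise. In both cases
$$Y^-=\frac{1+(Y^0)^2}{Y^+}\simeq e^{-\vartheta_ka}.$$

Put $\varrho=d(X_{k+1},Y)$. By (4.4),
$$\cosh\varrho=\tfrac12\cosh u_{k+1}\,\big(Y^-e^{a'}+Y^+e^{-a'}\big)-Y^0\sinh u_{k+1}\simeq\tfrac12e^{a'-\vartheta_ka}.$$
So $\varrho$ differs negligibly from $a'-\vartheta_ka$.

The unit vector at $X_{k+1}$ pointing to $Y$ is $\nu=(Y-X_{k+1}\cosh\varrho)/\sinh\varrho$. The estimates above show that $\nu^0$ and $\nu^+/X_{k+1}^++1$ are negligible. Since
$$\nu^0=\cosh u_{k+1}\,du(\nu),\qquad\nu^+/X_{k+1}^+=dz(\nu)+\tanh u_{k+1}\,du(\nu),$$
the vector $\log_{X_{k+1}}Y=\varrho\nu$ differs negligibly from $-(a'-\vartheta_ka)\partial_z$. Undoing the reflection, and recalling that $a_k,a_{k+1}<0$, we obtain the first term of (4.3).

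Thus $\varepsilon_{k+1}$ is negligible. As $r_k\ge c\Lambda$, the lemma follows. ∎

**Theorem 4.1.** *Let $\theta\in(0,1)$ and $\lambda>0$. On $\mathbb H^2\times\mathbb R$ there are a smooth, strongly monotone field $\varphi$ with $\varphi(o)=0$ and points $x_0,x_1$ such that the sequence (1.2), with $\theta_k\equiv\theta$ and $\lambda_k\equiv\lambda$, satisfies $d(x_k,o)\ge ce^{ck}$ for some $c>0$ and all $k\ge1$.*

*Proof.* It suffices to treat $\lambda=1$, since the field can then be divided by $\lambda$.

*Case 1: $\theta\le1/3$.* Let $\chi$ be a smooth function on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. With the sequence constructed above, put
$$\varphi(x)=\varphi_0(x)+\sum_{k\ge2}\chi(d(x,x_k))\,\Gamma_{x,x_k}\varepsilon_k .$$
We have $d(x_j,x_k)\ge|p_j-p_k|$ and $d(x_k,o)\ge r_k$. For large $\Lambda$, Lemma 4.2 shows that the supports of the summands are disjoint, form a locally finite family, and avoid $o$.

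Since $\mathbb M$ is homogeneous, the covariant derivative of the $k$th summand is bounded by $C\|\varepsilon_k\|$, where $C$ depends only on $\chi$. By Lemmas 4.1 and 4.3, $\varphi$ is therefore $\mu/2$-monotone for large $\Lambda$.

By construction $\varphi(x_{k+1})=\log_{x_{k+1}}y_k$, that is, $x_{k+1}=J_1^\varphi(y_k)$. The growth follows from Lemma 4.2.

*Case 2: $\theta>1/3$.* Here the instability is already Euclidean. Take $\varphi=\varphi_0$ and start in $\Pi$, identified with $\mathbb C$ by $p=z+is$. Then (1.2) becomes
$$(1+\mu-i\omega)p_{k+1}=(1+\theta)p_k-\theta p_{k-1}.\tag{4.5}$$
It has the solution $p_k=(1-t)^{-k}$ whenever $(1-\theta)t+\theta t^2=i\omega-\mu$. For $\mu=0$, the root near zero satisfies
$$|1-t|^2=1+\frac{1-3\theta}{(1-\theta)^3}\,\omega^2+O(\omega^3).$$
This is less than $1$ for small $\omega$, and it remains so for sufficiently small $\mu>0$. ∎

Call $\theta$ *admissible* for $\mathbb M$ if (1.2) with $\theta_k\equiv\theta$ and $\lambda_k\equiv\lambda$ converges for every $\lambda>0$, every m-monotone field with a zero, and every starting pair.

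**Corollary 4.1.** *A symmetric Hadamard manifold has an admissible $\theta\in(0,1)$ if and only if it is flat or has rank one. Every $\theta<1/3$ is admissible in Euclidean and real hyperbolic spaces. Every $\theta<\sqrt5-2$ is admissible in the other spaces of rank one.*

*Proof.* The flat case is [2]. After scaling, a nonflat space of rank one has curvature in $[-4,-1]$, and real hyperbolic space has curvature $-1$ [8]. Theorem 3.1 applies with $\kappa=2$ and $\kappa=1$, respectively. For $\kappa=2$, condition (3.1) is $\theta<\sqrt5-2$.

Now let $\mathbb M$ be nonflat of rank at least two. Take a restricted root, and a nonzero vector in its kernel tangent to the maximal flat. This vector commutes with, and is orthogonal to, a subalgebra $\mathfrak{sl}_2(\mathbb R)$ attached to the root. By the correspondence with Lie triple systems [8], $\mathbb M$ contains a complete totally geodesic submanifold $N$ homothetic to $\mathbb H^2\times\mathbb R$.

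Let $\varphi$ be the field on $N$ given by Theorem 4.1. Put $\tilde\varphi(x)=\varphi(x)+(T_xN)^\perp$ for $x\in N$, and $\tilde\varphi(x)=\emptyset$ elsewhere. This field is strongly monotone and has a zero.

For $y\in\mathbb M$ and $\lambda'>0$, the tangential part of $\lambda'\varphi(x)-\log_xy$ is a continuous strongly monotone field on $N$, so it has a zero. Hence $\tilde\varphi$ is m-monotone. The divergent orbit of $\varphi$ is also an orbit of $\tilde\varphi$. ∎

**Remark 4.1.** The threshold $1/3$ is sharp in $\mathbb H^n$ for $n\ge2$. Let $\theta\in(1/3,1)$, and let $\varphi$ be the Killing field of a slow rotation of $\mathbb H^2$ about $o$. The map $(x_{k-1},x_k)\mapsto(x_k,x_{k+1})$ is a diffeomorphism. Its linearization at $(o,o)$ is (4.5) with $\mu=0$, which has an eigenvalue of modulus greater than one. By the centre-stable manifold theorem [15], only a null set of starting pairs gives convergence. The extension used in Corollary 4.1 carries the example to $\mathbb H^n$.

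**Remark 4.2.** We have not decided whether (3.1) is sharp for $\kappa>1$, nor whether the boundedness hypothesis in Theorem 3.2(2) can be dropped without an anchor.
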